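# Multi-Armed Bandits with Audited Revenue Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with minimum aggregated revenue constraints, polylogarithmic regret is bought by underpaying some arms by about $\sqrt T$. Up to logarithms, this is also the size of the random fluctuations in an arm's revenue. We ask whether the underpaid providers can prove that they are underpaid, and how much regret a learner must accept so that they cannot. For Gaussian rewards we answer both questions, with exact constants, on almost every non-degenerate instance with a binding constraint. Every policy with regret $O(T^a)$, $a<1/2$, is exposed by a simple test on a provider's revenue. The least regret compatible with passing all valid sequential tests is $\Gamma\sqrt{8T\log\log T}$. If the tests must remain valid when the mean rewards drift, it is $\sigma\sqrt{2T/\pi}$, and a violation of order $\sqrt T$ can be hidden forever. The constants $\Gamma$ and $\sigma$ are the $\ell_1$ and $\ell_2$ norms of one vector of weighted shadow prices.

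## 1 Introduction

A multi-armed bandit (MAB) learner repeatedly chooses among $K$ arms with unknown mean rewards. On a content platform, the arms belong to providers who take part in exchange for a promised income. Ben Yahmed, El Ferchichi, Abeille and Perchet [1] model this promise as a minimum expected revenue per arm, aggregated over contexts (**MAB-ARC**). Their algorithm **OLP** has polylogarithmic regret and $\tilde O(\sqrt T)$ constraint violation. Their algorithm **OPLP** has the reverse guarantees.

A provider never observes the violation, which is defined through unknown means and allocation probabilities. It observes when it was played and what it earned. To claim a breach, it needs a test that would rarely accuse a platform that keeps its promise. We call such a test an *audit*, and ask: **what is the smallest regret of a learner that no audit can convict?**

The answer depends on whether the auditor may assume that the mean rewards are constant in time.

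| Audits to be passed | Optimal regret | Violation of our optimal policy |
|---|---|---|
| Those valid even for drifting means | $\sigma\sqrt{2T/\pi}$ | Order $\sqrt T$ in expectation |
| All those valid for constant means | $\Gamma\sqrt{8T\log\log T}$ | Finitely many rounds, almost surely |

### 1.1 Related Work

Revenue guarantees without contexts were introduced by Baudry et al. [2], who also found that treating the constraints greedily is advantageous for long-term violation. One of our policies is a contextual version of that idea. The impossibility of making both regret and violation $o(\sqrt T)$ appears in [1, 2] and, for safe linear bandits, in [3]. More recently, [4] obtains logarithmic regret with $\tilde O(\sqrt T)$ violation for general constraints, and [5] gives a regret–violation trade-off under noisy constraint values. These works bound the size of the violation. Our results show that its order of magnitude does not decide whether it can be proved.

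Our audits use testing by betting. Mixtures of supermartingales and infima over a nuisance parameter are standard there [6]. Betting has been used to audit fairness [7] and service-level guarantees [8], and [9] audits learning algorithms for collusion. To our knowledge, the regret that audits force on a constrained learner has not been determined.

Three other ideas are borrowed. Iterated-logarithm margins, and their necessity in sequential testing, go back to Farrell [10] and Darling and Robbins [11]. The principle that an ignorant Bayesian can pass tests designed for an informed forecaster is due to Dawid [12]; see also [13]. Proving a bound for almost every parameter by translating the parameter follows Le Cam and Bahadur [14].

### 1.2 Challenges and Contributions

Showing that a learner violates its constraints infinitely often does not convict it. The rounds concerned are unknown to the auditor, and each shortfall may be smaller than ordinary noise. The test must also be valid for every compliant platform, including one that knows the means. Our contributions are as follows.

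1. We construct two audits that depend on neither the policy nor the true means. Each provider runs them on its own data.
2. For each audit, we prove a sharp inequality between the regret of an arbitrary policy and its probability of acquittal.
3. We give matching policies, which pass every audit of the corresponding class.
4. We show that polylogarithmic regret generates evidence at least $\exp(c\log^2T)$ against the learner.

## 2 Problem Statement

**Notations.** Arms are $k\in\{1,\dots,K\}$, and contexts $c$ lie in a finite set $\mathcal C$. An *allocation* is a matrix $w=(w_{k,c})$ whose columns are probability vectors. For $d\in\mathbb R^K$, the matrix $\mu+d$ has entries $\mu_{k,c}+d_k$. We write $Z$ for a standard normal variable independent of everything else. "Almost every $\mu$" refers to Lebesgue measure.

### 2.1 Setting

The history $\mathcal H_n$ consists of a private random seed and the *log* $(c_t,k_t,r_t)_{t\le n}$. In round $t$, a policy chooses an allocation $w(t)$ as a measurable function of $\mathcal H_{t-1}$. A context $c_t\sim p$ arrives, arm $k_t\sim w_{\cdot,c_t}(t)$ is played, and a reward $r_t$ with mean $\mu_{k_t,c_t}$ is observed. The resulting law is $\mathbb P_\mu$.

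Provider $k$ earns $Y_k(t)=r_t\mathbf 1\{k_t=k\}$. Let $N_{k,c}(n)$ count the plays of $(k,c)$ up to round $n$. Let $S_{k,c}(n)$ be the sum of $r_t-\mu_{k,c}$ over these plays. Their sums over $c$ are $N_k(n)$ and $S_k(n)$.

**Planning Problem.** As in [1], let $g_k(\mu,w)=\sum_cp_c\mu_{k,c}w_{k,c}$ and $f=\sum_kg_k$. The benchmark is

$$f^\star(\mu)=\max\{f(\mu,w):\ g_k(\mu,w)\ge\lambda_k\text{ for all }k\}.\tag{LP}$$

**Learning Problem.** Write $\ell_t=f^\star(\mu)-f(\mu,w(t))$ for the signed loss and $u_k(t)=g_k(\mu,w(t))-\lambda_k$ for the surplus of arm $k$. The regret and violation of [1] are

$$\mathcal R_T=\sum_{t\le T}(\ell_t)_+,\qquad \mathcal V_T=\sum_{t\le T}\sum_k(-u_k(t))_+ .$$

**Auditing Problem.** A *platform* is a policy together with means $\mu(t)\in[-M,M]^{K\times\mathcal C}$, which may depend on $\mathcal H_{t-1}$. It is *stationary* if $\mu(t)$ is a fixed matrix. It is *compliant* if, almost surely, $g_k(\mu(t),w(t))\ge\lambda_k$ for all $k$ and $t$.

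**Definition 1 (Audit).** An *audit* is a nondecreasing sequence $E_n\ge0$, where $E_n$ is a function of the log up to round $n$, such that every stationary compliant platform satisfies

$$\mathbb P\big(\sup\nolimits_nE_n\ge1/\delta\big)\le\delta\qquad\text{for all }\delta\in(0,1).$$

The audit is *robust* if this holds for every compliant platform. It *acquits* on the event $\mathcal A=\{\sup_nE_n<\infty\}$ and *convicts* otherwise.

Conviction means that compliance is rejected in finite time at every significance level. The true means are constant in all our results. Drift only enlarges the set of platforms that a robust audit must not accuse.

### 2.2 Assumptions

**Assumption 1 (Gaussian rewards).** On every platform, the reward given the past, the context and the arm is Gaussian with variance one.

**Assumption 2 (Known parameters).** The probabilities $p_c>0$, the thresholds $\lambda_k>0$ and the bound $M$ are known.

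**Assumption 3 (Non-degeneracy).** We have $\mu\in(-M,M)^{K\times\mathcal C}$. Written with slack variables, (LP) has an optimal basis with positive basic variables and nonzero reduced costs for all nonbasic variables.

We denote by $\Theta$ the set of such $\mu$.

## 3 Oracle Behavior and Shadow Prices

Let $w^\star$ be the optimal allocation. Let $\alpha_k\ge0$ be the multiplier of constraint $k$, and let $q_k=\sum_cp_cw^\star_{k,c}>0$ be the probability of playing arm $k$.

**Lemma 1 (Planning).** The set $\Theta$ is open, and the following hold for $\mu\in\Theta$.

1. A small perturbation of size $\epsilon$ in the data of (LP) leaves the same basis uniquely optimal, and moves the solution by $O(\epsilon)$.
2. There are $\Delta_{k,c}\ge0$, vanishing on the support of $w^\star$, such that
$$\ell_t=\sum_k\alpha_ku_k(t)+\sum_{k,c}p_c\Delta_{k,c}w_{k,c}(t).\tag{1}$$
3. As $d\to0$ in $\mathbb R^K$,
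$$f^\star(\mu+d)=f^\star(\mu)+\sum_k(1+\alpha_k)q_kd_k+O(|d|^2).\tag{2}$$

The proof is in Appendix B.

**Definition 2 (Audit constants).**
$$\Gamma(\mu)=\sum_k\alpha_k\sqrt{q_k},\qquad\sigma(\mu)=\Big(\sum_k\alpha_k^2q_k\Big)^{1/2}.$$

Both constants are positive exactly when some revenue constraint binds.

## 4 Algorithms

**Buffered Linear Programming.** The policy **BLP**$(\beta)$ has a parameter $\beta\in\{-1,0,1\}$. In round $t$ it does the following.

1. Let $\hat\mu_{k,c}(t)$ be the sum of the past rewards of $(k,c)$, divided by $1+N_{k,c}(t-1)$.
2. Set $\gamma_t=t^{-2/3}/K$ and $\zeta_k(t)=t^{-1}\sqrt{2N_k(t-1)}\,\big(\sqrt{\log\log(t+2)}+1\big)$.
3. Maximize $f(\hat\mu(t),w)$ subject to $g_k(\hat\mu(t),w)\ge\lambda_k+\beta\zeta_k(t)$ and $w_{k,c}\ge\gamma_t$ for all $k,c$. Play the solution, or the uniform allocation if there is none.

**Revenue Audit.** For each rational $b>0$ and each profile $\varphi_t\in\{1,\ t^{-1/2},\ \sqrt{\log t/t}\}$, provider $k$ forms the *revenue bet*

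$$\exp\sum_{t\le n}\Big[b\varphi_t\big(\lambda_k-Y_k(t)\big)-\tfrac12(1+M^2)b^2\varphi_t^2\Big].\tag{3}$$

Let $W^k_n$ be a mixture of these bets with positive weights summing to one. The audit is $E_n=K^{-1}\max_k\max_{s\le n}W^k_s$, and its acquittal event is $\mathcal A_{\rm R}$.

**Hindsight Audit.** Provider $k$ now also considers every candidate $m\in[-M,M]^{\mathcal C}$ for its own means. For each context $c$ and rational $a$, it forms the *calibration bet*

$$\exp\sum_{t\le n}\mathbf 1\{k_t=k,c_t=c\}\big[a(r_t-m_c)-a^2/2\big].$$

Next let $T_j=j!$. For $j\ge2$ and rationals $a,b>0$ and $0<x<y\le1$, put $(a_j,b_j)=(a,b)\sqrt{\log j/T_j}$ and define

$$L_j(m)=\exp\sum_{T_{j-1}<t\le yT_j}\mathbf 1\{k_t=k\}\big[a_j(r_t-m_{c_t})-a_j^2/2\big],$$

$$B_j(m)=L_j(m)\exp\sum_{xT_j<t\le yT_j}\Big[b_j\big(\lambda_k-m_{c_t}\mathbf 1\{k_t=k\}\big)-M^2b_j^2/2\Big].$$

The value of the *luck bet* $B_j$ at time $n$ is obtained by truncating both sums at $n$. This bet pays when the arm's rewards were unusually high while it was played unusually little.

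Let $W_n^k(m)$ mix the revenue, calibration and luck bets with positive weights summing to one. For each $(a,b,x,y)$, the weight of $B_j$ is proportional to $1/(j\log^2j)$. The audit is

$$E_n=K^{-1}\max_k\ \inf_m\ \max_{s\le n}W^k_s(m),$$

and its acquittal event is $\mathcal A_{\rm H}$.

**Proposition 1 (Validity).** Both constructions are audits, and the revenue audit is robust.

The proof is in Appendix C.

## 5 Main results

### 5.1 Algorithm guarantees

The next two theorems are proved in Appendix D.

**Theorem 1 (Upper bounds for BLP(1)).** For every $\mu\in\Theta$,

$$\mathbb E_\mu\mathcal R_T\le(\Gamma+o(1))\sqrt{8T\log\log T}.$$

Almost surely, only finitely many rounds violate a constraint. Every audit acquits with probability one.

**Theorem 2 (Upper bounds for BLP(0)).** For every $\mu\in\Theta$,

$$\mathbb E_\mu\mathcal R_T=(\sigma+o(1))\sqrt{2T/\pi},\qquad \mathbb E_\mu\mathcal V_T=\Big(\sum_{k:\alpha_k>0}\sqrt{q_k}+o(1)\Big)\sqrt{2T/\pi}.$$

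For every robust audit, $\mathbb P_\mu(\mathcal A)=1$ for almost every $\mu\in\Theta$.

**Discussion.** Both theorems cover auditors who see the entire log and know the policy. Compared with the regret bound of **OPLP**, Theorem 1 replaces $\log T$ by $\log\log T$. Theorem 2 holds because the log of **BLP**(0) has an innocent explanation: the means might really have drifted along with the learner's estimates.

### 5.2 Lower Bound

**Theorem 3 (Lower Bound).** Fix any policy. The following hold for almost every $\mu\in\Theta$.

(i) For the hindsight audit,
$$\limsup_{T\to\infty}\frac{\mathbb E_\mu\mathcal R_T}{\sqrt{8T\log\log T}}\ \ge\ \Gamma(\mu)\,\mathbb P_\mu(\mathcal A_{\rm H}).$$

(ii) For the revenue audit,
$$\limsup_{T\to\infty}\frac{\mathbb E_\mu\mathcal R_T}{\sqrt{2T/\pi}}\ \ge\ \sigma(\mu)\,\mathbb P_\mu(\mathcal A_{\rm R}).$$

(iii) If $\Gamma(\mu)>0$ and $\mathbb E_\mu\mathcal R_T=O(T^a)$ for some $a<1/2$, then the revenue audit satisfies
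$$\liminf_{T\to\infty}\frac{\log E_T}{\log^2T}>0\qquad\text{almost surely.}$$

The proof is in Appendix E.

**Discussion.** Parts (i) and (ii) match Theorems 1 and 2, including the constants. They are also tight for every acquittal probability $P$. Indeed, **BLP**(−1) has regret $o(\sqrt T)$ (Appendix D). A learner can therefore use its seed to run **BLP**(1), or **BLP**(0), with probability $P$, and **BLP**(−1) otherwise.

Suppose a constraint binds. By (i), every policy with regret $O(\sqrt T)$ is convicted with probability one, including **BLP**(0). Against an auditor who trusts stationarity, escaping conviction costs as much, to leading order, as eventually complying in every round. The mechanism is that a learner cannot tell a lucky streak from a higher mean, so it plays a lucky arm less. Later data reveal that the streak was luck.

Part (iii) applies to any policy with the regret guarantee stated for **OLP** in [1]. Some provider then rejects compliance at level $\delta$ within $\exp(O(\sqrt{\log(1/\delta)}))$ rounds as $\delta\to0$, using only its revenue.

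An exceptional set is unavoidable. A policy that always plays $w^\star(\mu_0)$ is compliant and has no regret at $\mu_0$.

## 6 Limitations and Future Work

The results are asymptotic and are proved for Gaussian rewards. The hindsight audit waits for rare events and is not intended as a practical test. Parts (i) and (ii) of Theorem 3 concern the limit superior over horizons. Theorem 1 controls the violation almost surely, and does not give the polylogarithmic expected violation of **OPLP**. We leave open the optimal constant in part (iii) and the case of a known finite horizon.

## Conclusion

When a revenue constraint binds, providers can expose any learner whose regret is polynomially below $\sqrt T$, outside a null set of instances. Passing all robust audits costs $\sigma\sqrt{2T/\pi}$ and leaves room for a violation of order $\sqrt T$. Passing all audits costs $\Gamma\sqrt{8T\log\log T}$, the same as eventually keeping the promise in every round.

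# Appendices

## A Useful Facts

**Fact 1 (Ville [6]).** A nonnegative supermartingale started at one has supremum at least $1/\delta$ with probability at most $\delta$.

**Fact 2 (Strong law [15]).** Suppose a martingale has increments of conditional variance at most $C\varphi_t^2$, where $\varphi$ is deterministic and $\sum_t\varphi_t^2=\infty$. Then it is $o(\sum_{t\le n}\varphi_t^2)$ almost surely.

**Fact 3 (Lévy [15]).** Let $(\mathcal F_j)$ be a filtration and $G_j\in\mathcal F_j$. Almost surely, $\sum_j\mathbb P(G_j\mid\mathcal F_{j-1})=\infty$ implies that infinitely many $G_j$ occur.

The noises at successive plays of the arms can be generated from independent standard Gaussian sequences. Thus $S_k(n)$ is a Gaussian random walk evaluated at time $N_k(n)$, and likewise for $S_{k,c}(n)$.

**Fact 4 (Kolmogorov's test [16]).** Almost surely, a standard Gaussian walk is at most $\sqrt{2n}(\sqrt{\log\log n}+1/2)$ at all large times $n$.

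**Fact 5.** Suppose that $N_k(n)/n\to q_k$ for all $k$ on an event $A$ of positive probability. Conditionally on $A$, the vector $(S_k(n)/\sqrt n)_k$ converges in law to $\mathcal N(0,\operatorname{diag}q)$.

For Fact 5, Kolmogorov's maximal inequality allows us to replace $N_k(n)$ by $\lfloor q_kn\rfloor$. Normalized i.i.d. sums are asymptotically independent of any fixed event [17].

## B Oracle Behavior

*Proof of Lemma 1.* The basic solution and reduced costs are smooth functions of the data while the basis matrix is invertible. Their strict signs therefore persist. This gives part 1, the openness of $\Theta$ and the smoothness of $f^\star$.

Put $v_c=\max_k(1+\alpha_k)\mu_{k,c}$ and $\Delta_{k,c}=v_c-(1+\alpha_k)\mu_{k,c}$. Strong duality gives $f^\star=\sum_cp_cv_c-\sum_k\alpha_k\lambda_k$, which rearranges to (1). Complementary slackness gives $\Delta=0$ on the support of $w^\star$. Differentiating the Lagrangian gives $\partial f^\star/\partial\mu_{k,c}=(1+\alpha_k)p_cw^\star_{k,c}$, and hence (2). ∎

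## C Audit Construction

*Proof of Proposition 1.* On a compliant platform, $Y_k(t)$ has conditional mean at least $\lambda_k$. Integrating over the Gaussian noise and then applying Hoeffding's lemma shows that it is conditionally sub-Gaussian with variance proxy $1+M^2$. So (3) is a supermartingale.

Suppose the platform is also stationary, and take $m=\mu_k:=(\mu_{k,c})_c$. The calibration bets are then martingales. For a luck bet, the round-$t$ factor of $L_j$ has mean one given $(\mathcal H_{t-1},c_t,k_t)$. The other factor has mean at most one given $\mathcal H_{t-1}$, by compliance and Hoeffding's lemma. Fact 1 and a union bound over $k$ finish the proof. ∎

**Lemma 2 (Consequences of acquittal).** Fix $\mu\in\Theta$ and either audit. Almost surely on $\mathcal A$,

$$\liminf_n\frac1{\log n}\sum_{t\le n}\frac{\ell_t}{\sqrt t}\ge0.\tag{4}$$

If also $\mathcal R_n=o(n)$, then $\frac1n\sum_{t\le n}w(t)\to w^\star$ and $N_k(n)/n\to q_k$ for every $k$.

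*Proof.* The revenue bets do not depend on $m$, so each is bounded on $\mathcal A$. By Fact 2, the logarithm of (3) is

$$-b\sum_{t\le n}\varphi_tu_k(t)-\Big(\tfrac12(1+M^2)b^2+o(1)\Big)\sum_{t\le n}\varphi_t^2.\tag{5}$$

Letting $b\downarrow0$ gives $\liminf_n\sum_{t\le n}\varphi_tu_k(t)/\sum_{t\le n}\varphi_t^2\ge0$. With $\varphi_t=t^{-1/2}$ and (1), this proves (4).

With $\varphi_t=1$, it shows that every limit point of the average allocation is feasible. If $\mathcal R_n=o(n)$, such a point has value at least $f^\star$, so it equals $w^\star$. Fact 2 then gives the limit of $N_k(n)/n$. ∎

**Lemma 3 (Conviction in hindsight).** Fix $\mu\in\Theta$, an arm $k$, parameters $(a,b,x,y)$ and $\epsilon>0$. Almost surely, if $B_j(\mu_k)\ge j^{1+\epsilon}$ infinitely often, the hindsight audit convicts.

*Proof.* Almost surely, the empirical mean of every pair played infinitely often converges to its true mean. Consider any candidate $m$.

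If $m_c\ne\mu_{k,c}$ for such a pair, a calibration bet with small $a$ of the appropriate sign diverges. Otherwise $B_j(m)=B_j(\mu_k)$ for all large $j$, since the remaining pairs $(k,c)$ are no longer played. The weight of $B_j$ is $j^{-1-o(1)}$. In both cases, therefore, $\sup_nW_n^k(m)=\infty$.

For any $L$, the sets $\{m:\max_{s\le n}W_s^k(m)>L\}$ are open by lower semicontinuity, and they increase with $n$. They cover the compact cube, so one of them is the whole cube. ∎

## D Upper-Bounds

Constants in this section may depend on $\mu$.

**Lemma 4 (Tracking).** Run **BLP**$(\beta)$ on $\mu\in\Theta$. There are events $\mathcal G_t$ with $\mathbb P_\mu(\mathcal G_t^c)=O(t^{-2})$ on which, for large $t$, the program in step 3 is feasible and

$$|\hat\mu(t)-\mu|+|w(t)-w^\star|+|N_k(t-1)/t-q_k|=O(t^{-1/8}),$$

$$u_k(t)\ge\beta\zeta_k(t)-S_k(t-1)/t+o(t^{-1/2}),\quad\text{with equality if }\alpha_k>0,\tag{6}$$

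$$\ell_t=\sum_k\alpha_k\big(\beta\zeta_k(t)-S_k(t-1)/t\big)+o(t^{-1/2}).\tag{7}$$

The error terms are uniform on $\mathcal G_t$.

*Proof.* Let $\mathcal G_t$ require, for all pairs $(k,c)$ and all $s\le t$,

$$\Big|N_{k,c}(s)-p_c\sum_{i\le s}w_{k,c}(i)\Big|\le\sqrt t\log t,\qquad|S_{k,c}(s)|\le\sqrt{N_{k,c}(s)}\log t,$$

and also $N_{k,c}(\lfloor t^{7/8}\rfloor)\ge c_0t^{7/24}$, for a small constant $c_0>0$. The probability bound follows from Azuma's inequality, a Gaussian union bound over sample sizes, and Chernoff's bound with $w_{k,c}(s)\ge\gamma_s$.

Work on $\mathcal G_t$. For $t^{7/8}<s\le t$,

$$\hat\mu_{k,c}(s)-\mu_{k,c}=\frac{S_{k,c}(s-1)-\mu_{k,c}}{1+N_{k,c}(s-1)}=O(t^{-7/48}\log t)=O(t^{-1/8}).$$

In the variables $w_{k,c}-\gamma_s$, step 3 is an $O(t^{-1/8})$ perturbation of (LP). By Lemma 1 it has the same optimal basis. Hence $w(s)=w^\star+O(t^{-1/8})$, the entries outside the support of $w^\star$ equal $\gamma_s$, and the constraints with $\alpha_k>0$ are tight. It follows that $N_{k,c}(t-1)=tp_cw^\star_{k,c}+O(t^{7/8})$.

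On the support of $w^\star$, we thus have $p_cw_{k,c}(t)/(1+N_{k,c}(t-1))=(1+O(t^{-1/8}))/t$. Outside it, $w_{k,c}(t)=\gamma_t$ and $S_{k,c}(t-1)=O(t^{7/16}\log t)$. Summing over contexts gives

$$g_k(\hat\mu(t)-\mu,w(t))=S_k(t-1)/t+O(t^{-9/16}\log t).$$

This proves (6), and (7) follows from (1). ∎

**Lemma 5 (Finitely many violations cannot convict).** Assume $\Theta\neq\emptyset$. Let $Q$ be the law of the log when $w(t)$ and the real-valued means $m(t)$ are functions of the past log. Call round $t$ *good* if $m(t)\in[-M,M]^{K\times\mathcal C}$ and $g_k(m(t),w(t))\ge\lambda_k$ for all $k$. Let $F$ be the event that all large rounds are good.

Then $Q(F\setminus\mathcal A)=0$ for every robust audit. If $m(t)\equiv\mu\in\Theta$, this holds for every audit.

*Proof.* Choose $\mu^\circ\in\Theta$, with $\mu^\circ=\mu$ in the stationary case. By Lemma 1, it has a feasible allocation $w^\circ$ with positive entries. Let $Q_n$ use $(\mu^\circ,w^\circ)$ in the first $n$ rounds and in any later round that would not be good. In all other rounds, let it use $(m(t),w(t))$.

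This platform is compliant, and it is stationary in the stationary case. So $Q_n(\mathcal A)=1$.

Let $F_n$ be the event that all rounds after $n$ are good. On the first $n$ rounds, $Q\ll Q_n$. Afterwards the transition kernels agree until a round is not good. Hence $Q(\cdot\cap F_n)\ll Q_n$, and $Q(F_n\setminus\mathcal A)=0$. Take the union over $n$. ∎

### D.1 Results of BLP(1)

*Proof of Theorem 1.* Losses are bounded, so the events $\mathcal G_t^c$ contribute $O(1)$ to the regret. Since $\mathbb E_\mu S_k(t)^2\le t$, equation (7) gives

$$\mathbb E_\mu(\ell_t)_+\le(\Gamma+o(1))\sqrt{2\log\log t/t}.$$

Summing over $t$ proves the regret bound.

Almost surely, $\mathcal G_t$ holds for all large $t$. By Fact 4 and (6), eventually

$$u_k(t)\ge\frac{\sqrt{2N_k(t-1)}}{2t}-o(t^{-1/2})>0.$$

So only finitely many rounds violate a constraint, and Lemma 5 gives acquittal. ∎

For $\beta=-1$ and $\Gamma>0$, equation (7) writes $\sqrt t\,\ell_t$ as a term tending uniformly to $-\infty$ plus a term bounded in $L^2$. Therefore $\mathbb E_\mu\mathcal R_T=o(\sqrt T)$. For $\Gamma=0$ this is immediate from (7).

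### D.2 Results of BLP(0)

*Proof of Theorem 2.* By Fact 5, $\sum_k\alpha_kS_k(t-1)/\sqrt t$ converges in law to $\sigma Z$, and it is bounded in $L^2$. So (7) gives $\mathbb E_\mu(\ell_t)_+=(\sigma+o(1))/\sqrt{2\pi t}$.

Likewise, (6) gives $\mathbb E_\mu(-u_k(t))_+=(\sqrt{q_k}+o(1))/\sqrt{2\pi t}$ when $\alpha_k>0$. The other constraints are slack at $w^\star$, so they hold on $\mathcal G_t$ for large $t$. Summing over $t$ gives both formulas.

Let $\bar P$ be the law of the log when $\mu$ has independent $\mathcal N(0,1)$ entries. The posterior mean is then $\hat\mu(t)$. Given the past, the $i$-th reward of a pair is Gaussian with that mean and variance $1+1/i$.

Let $Q$ be the law of the log under **BLP**(0) with drifting means $m(t)=\hat\mu(t)$ and unit variances. The two laws differ only in these variances. On every finite horizon, the chain rule gives

$$\mathrm{KL}(\bar P\,\|\,Q)\le K|\mathcal C|\sum_{i\ge1}\frac12\Big(\frac1i-\log\big(1+\tfrac1i\big)\Big)<\infty.$$

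The likelihood ratios are therefore uniformly integrable under $Q$, and $\bar P\ll Q$ on infinite logs.

Fix a robust audit. Lemma 5 gives $Q(F\setminus\mathcal A)=0$, so $\bar P(F\setminus\mathcal A)=0$. Thus $\mathbb P_\mu(F\setminus\mathcal A)=0$ for almost every $\mu$. Finally, Lemma 4 gives $\mathbb P_\mu(F)=1$ for every $\mu\in\Theta$. ∎

## E Lower Bound

### E.1 Reduction to a prior

Write $(\psi,\chi,\mathcal A)$ for $(\sqrt{8T\log\log T},\Gamma,\mathcal A_{\rm H})$ in part (i), and for $(\sqrt{2T/\pi},\sigma,\mathcal A_{\rm R})$ in part (ii). Suppose the claim fails on a set of positive measure. Then there are $\epsilon_0>0$, $T_0$ and a set $U\subset\Theta$ of positive measure on which $\alpha$ is bounded and

$$\mathbb E_\mu\mathcal R_T\le\big(\chi(\mu)\mathbb P_\mu(\mathcal A)-\epsilon_0\big)\psi(T)\qquad\text{for all }T\ge T_0.$$

For $\mu\in U$, Markov's inequality and Borel–Cantelli along powers of two give $\mathcal R_n=o(n)$ almost surely. So all conclusions of Lemma 2 hold on $\mathcal A$.

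Draw $\mu$ from a density $\varpi$ on $U$, and write $\mathbf P,\mathbf E$ for the joint law of $\mu$ and the history. To obtain a contradiction, it suffices to prove

$$\limsup_T\ \mathbf E\mathcal R_T/\psi(T)\ge\mathbf E[\chi\mathbf 1_{\mathcal A}].\tag{8}$$

Let $\Psi_n=\mathbf P(\mathcal A\mid\mathcal H_n)\in[0,1]$, which is a function of the history alone. Since $\mathcal A$ is determined by the log, $\Psi_n\to\mathbf 1_{\mathcal A}$ in $L^2(\mathbf P)$.

**Lemma 6 (Translation).** Let $n\to\infty$, and let $d=d(n)\in\mathbb R^K$ have $n|d|^2$ bounded. Let $\Lambda=\mathrm d\mathbb P_{\mu+d}/\mathrm d\mathbb P_\mu$ on $\mathcal H_n$. Then $\mathbb E_\mu\Lambda^2\le e^{n|d|^2}$. For any measurable functions $\phi_n$ of $(\mu,\mathcal H_n)$ with values in $[0,1]$,

$$\mathbf E[\mathbf 1_{\mathcal A}\phi_n(\mu)]=\mathbf E[\mathbf 1_{\mathcal A}\Lambda\,\phi_n(\mu+d)]+o(1).$$

If $n|d|^2\to0$, the factor $\Lambda$ can be dropped.

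*Proof.* The variable $\Lambda^2$ is the likelihood ratio for the shift $2d$, multiplied by $\exp\sum_{t\le n}d_{k_t}^2$. This gives the moment bound. Changing variables,

$$\mathbf E[\Psi_n\phi_n(\mu)]=\int\varpi(\mu+d)\,\mathbb E_\mu[\Lambda\Psi_n\phi_n(\mu+d)]\,\mathrm d\mu.$$

The inner expectation is at most one, and $\|\varpi(\cdot+d)-\varpi\|_1\to0$. So $\varpi(\mu+d)$ may be replaced by $\varpi(\mu)$. By Cauchy–Schwarz, $\Psi_n$ may then be replaced by $\mathbf 1_{\mathcal A}$ on both sides. The last claim follows from $\mathbb E_\mu(\Lambda-1)^2\le e^{n|d|^2}-1$. ∎

### E.2 Proof of part (i)

**Lemma 7 (Acquittal forces a buffer).** Fix $k$, $\eta\in(0,1)$ and rationals $0<x<y\le1$. Put $z=(y-x)\sqrt{2q_k/y}$ and

$$F_j=\Big\{\sum_{xT_j<t\le yT_j}u_k(t)\le(1-\eta)z\sqrt{T_j\log j}\Big\}.$$

Then $J^{-1}\sum_{j\le J}\mathbf P(F_j\cap\mathcal A_{\rm H})\to0$.

*Proof.* Write $\mathcal A=\mathcal A_{\rm H}$, and consider only $j$ so large that $xT_j>T_{j-1}$.

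**1. Choice of the bet.** Define

$$\kappa(a,b)=\tfrac12a^2yq_k+b\big[aq_k(y-x)-(1-\eta)z\big]-\tfrac12M^2b^2(y-x).$$

At $a=\sqrt{2/(yq_k)}$, the first term is $1$ and the bracket is $\eta z>0$. So $\kappa>1$ for small $b>0$. Decreasing $a$ slightly, we find positive rationals $a,b,\epsilon$ with

$$\tfrac12a^2yq_k<1,\qquad\kappa(a,b)>1+\epsilon.\tag{9}$$

Partition $U$ into countably many measurable sets, on each of which one triple satisfies (9). The conclusion is preserved under countable mixtures of priors. We may therefore assume that one triple works throughout.

**2. A thin buffer makes the bet pay against a slightly lower mean.** For any real matrix $\nu$, define the event

$$G_j(\nu)=\big\{L_j(\nu_k-a_j)\le j,\ \ B_j(\nu_k-a_j)\ge j^{1+\epsilon}\big\},$$

where $a_j$ is subtracted from every coordinate of $\nu_k$.

Under $\mathbb P_\mu$, the noise sums over the two ranges of $t$ are $O_P(\sqrt{T_j})$. So are the sums of the martingale differences $\mu_{k,c_t}\mathbf 1\{k_t=k\}-g_k(\mu,w(t))$. On $\mathcal A$ we have $N_k(n)/n\to q_k$, and therefore

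$$\log L_j(\mu_k-a_j)=\big(\tfrac12a^2yq_k+o_P(1)\big)\log j,$$

$$\sum_{xT_j<t\le yT_j}\big(\lambda_k-(\mu_{k,c_t}-a_j)\mathbf 1\{k_t=k\}\big)=\big(aq_k(y-x)+o_P(1)\big)\sqrt{T_j\log j}-\sum_{xT_j<t\le yT_j}u_k(t).$$

Thus $\log B_j(\mu_k-a_j)\ge(\kappa(a,b)-o_P(1))\log j$ on $F_j\cap\mathcal A$. By (9) and dominated convergence in $\mu$,

$$\mathbf P\big((F_j\cap\mathcal A)\setminus G_j(\mu)\big)\to0.\tag{10}$$

**3. Change of measure.** Let $Q_j(\nu)=\mathbb P_\nu(G_j(\nu)\mid\mathcal H_{T_{j-1}})$, defined for every history through the policy's transition kernels. Let $d_j\in\mathbb R^K$ have $k$-th entry $a_j$ and all other entries zero.

On the rounds $T_{j-1}<t\le yT_j$, the conditional likelihood ratio of $\mathbb P_{\mu+d_j}$ to $\mathbb P_\mu$ is exactly $L_j(\mu_k)$. It is at most $j$ on $G_j(\mu+d_j)$, so

$$\mathbb P_\mu\big(G_j(\mu+d_j)\mid\mathcal H_{T_{j-1}}\big)\ge Q_j(\mu+d_j)/j.$$

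On $G_j(\mu+d_j)$ we also have $B_j(\mu_k)\ge j^{1+\epsilon}$. By Lemma 3, only finitely many of these events occur on $\mathcal A$. Fact 3 then gives $\sum_jQ_j(\mu+d_j)/j<\infty$ almost surely on $\mathcal A$. By Kronecker's lemma and bounded convergence,

$$J^{-1}\sum_{j\le J}\mathbf E[\mathbf 1_{\mathcal A}Q_j(\mu+d_j)]\to0.\tag{11}$$

**4. Removing the shift.** We have $T_{j-1}a_j^2=a^2\log j/j\to0$. Lemma 6 therefore allows us to replace $Q_j(\mu+d_j)$ by $Q_j(\mu)$ in (11). Moreover,

$$\mathbf E[\Psi_{T_{j-1}}Q_j(\mu)]=\mathbf E[\Psi_{T_{j-1}}\mathbf 1_{G_j(\mu)}].$$

Hence $\mathbf E[\mathbf 1_{\mathcal A}Q_j(\mu)]=\mathbf P(\mathcal A\cap G_j(\mu))+o(1)$. Combining this with (10) proves the lemma. ∎

Fix an integer $D\geq2$. Apply Lemma 7 to every arm and to the windows $(x,y)=((i-1)/D,\,i/D)$ for $2\le i\le D$. Along a subsequence of $j$, the probability that $\mathcal A_{\rm H}$ occurs together with any of these finitely many events $F_j$ tends to zero. When none of them occurs, (1) gives

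$$\mathcal R_{T_j}\ge\sum_k\alpha_k\sum_{T_j/D<t\le T_j}u_k(t)\ge(1-\eta)\,\Gamma\sqrt{2T_j\log j}\ \sum_{i=2}^D\frac1{\sqrt{Di}}.$$

The last sum tends to $2$ as $D\to\infty$, and $\log\log T_j\sim\log j$. Take expectations along the subsequence, then let $D\to\infty$ and $\eta\to0$. This proves (8), and hence part (i). ∎

### E.3 Proof of part (ii)

Write $\mathcal A=\mathcal A_{\rm R}$. Fix $\eta>0$ and let $n_i=\lfloor(1+\eta)^i\rfloor$. For large $i$, define

$$s_i=\sum_{n_{i-1}<t\le n_i}\frac1{\sqrt t},\qquad\bar w_i=\frac1{s_i}\sum_{n_{i-1}<t\le n_i}\frac{w(t)}{\sqrt t},\qquad X_i(\nu)=\sqrt{n_i}\,\big(f^\star(\nu)-f(\nu,\bar w_i)\big).$$

By Lemma 2 and summation by parts, $\bar w_i\to w^\star$ on $\mathcal A$. We abbreviate $X_i=X_i(\mu)$.

**Lemma 8 (The signed loss cannot concentrate).** For every $x>0$,

$$\limsup_i\mathbf P(\mathcal A,\ |X_i|\le x)\le\mathbf P(\mathcal A,\ \sigma|Z|\le x).$$

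*Proof.* Where $\sigma=0$ there is nothing to prove. Elsewhere, fix $\epsilon>0$. A suitable rational vector $h$ near $2x\alpha/\sigma^2$ satisfies

$$\sum_kh_k\alpha_kq_k>2x,\qquad\tfrac12\sqrt I<x/\sigma+\epsilon,\qquad\text{where }I=\sum_kh_k^2q_k.$$

After a countable partition of $U$, we may assume that one $h$ works throughout.

Put $d=h/\sqrt{n_i}$. By (2), $X_i(\mu+d)-X_i\to\sum_kh_k\alpha_kq_k$ on $\mathcal A$. So, for large $i$, the inequality $X_i(\mu+d)\le x$ implies $X_i<-x$. Apply Lemma 6 to $\phi(\nu)=\mathbf 1\{\nu\in\Theta,\ X_i(\nu)\le x\}$, and use the bound on $\mathbf E\Lambda^2$:

$$\mathbf P(\mathcal A,\ X_i\le x)\le\mathbf E[\mathbf 1_{\mathcal A}\Lambda\mathbf 1\{X_i<-x\}]+o(1).$$

Subtracting $\mathbf P(\mathcal A,\ X_i<-x)$ gives

$$\mathbf P(\mathcal A,\ |X_i|\le x)\le\mathbf E[\mathbf 1_{\mathcal A}(\Lambda-1)_+]+o(1).$$

Here $\log\Lambda=\sum_k\big(h_kS_k(n_i)/\sqrt{n_i}-h_k^2N_k(n_i)/(2n_i)\big)$. Given $\mu$ and $\mathcal A$, it converges in law to $\sqrt IZ-I/2$, by Fact 5. The variables $\Lambda$ are uniformly integrable, and

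$$\mathbb E\big(e^{\sqrt IZ-I/2}-1\big)_+=\mathbb P\big(|Z|\le\sqrt I/2\big).$$

Letting $\epsilon\to0$ proves the lemma. ∎

Since $2(\ell)_+=\ell+|\ell|$, for every $L>0$ and a fixed large $i_0$ we have

$$2\sum_{t\le n_J}\frac{(\ell_t)_+}{\sqrt t}\ \ge\ \sum_{t\le n_J}\frac{\ell_t}{\sqrt t}+\sum_{i_0\le i\le J}\frac{s_i}{\sqrt{n_i}}\min(|X_i|,L).$$

The left side is nonnegative. Restrict its expectation to the part of $\mathcal A$ where the first sum on the right is at least $-\eta\log n_J$. By (4), the rest of $\mathcal A$ has vanishing probability.

Lemma 8 and Fatou's lemma give $\liminf_i\mathbf E[\mathbf 1_{\mathcal A}\min(|X_i|,L)]\ge\mathbf E[\mathbf 1_{\mathcal A}\min(\sigma|Z|,L)]$. Also $s_i/\sqrt{n_i}\to2(1-(1+\eta)^{-1/2})$. Therefore

$$\liminf_J\frac2{\log n_J}\sum_{t\le n_J}\frac{\mathbf E(\ell_t)_+}{\sqrt t}\ \ge\ \frac{2(1-(1+\eta)^{-1/2})}{\log(1+\eta)}\,\mathbf E[\mathbf 1_{\mathcal A}\min(\sigma|Z|,L)]-\eta.$$

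By summation by parts, the left side is at most $\limsup_T\mathbf E\mathcal R_T/\sqrt T$. Let $\eta\to0$ and $L\to\infty$. Since $\mathbb E|Z|=\sqrt{2/\pi}$, this proves (8), and hence part (ii). ∎

### E.4 Proof of part (iii)

It suffices to treat, for rational $a<1/2$ and integer $C$, the set

$$U=\{\mu\in\Theta:\ \Gamma(\mu)>0,\ \ \mathbb E_\mu\mathcal R_T\le CT^a\text{ for all }T\}.$$

In this proof $d$ is a scalar added to every mean. By Fubini's theorem and the Lebesgue density theorem, $0$ is a density point of $\{d:\mu+d\in U\}$ for almost every $\mu\in U$. Fix such a $\mu$.

Put $\theta=(1/2-a)/2$, $\tau=\sum_k\alpha_kq_k>0$ and $\varphi_t=\sqrt{\log t/t}$. For each large $n$, choose $d$ with $\mu+d\in U$ and

$$\tfrac12\sqrt{\frac{\theta\log n}{2n}}\le d\le\sqrt{\frac{\theta\log n}{2n}}.$$

By (2) and $\sum_kq_k=1$, the signed loss of any allocation under $\mu+d$ exceeds its signed loss under $\mu$ by $\tau d+O(d^2)$. Let

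$$A_n=\Big\{\sum_{n<t\le2n}\varphi_t\ell_t\ge-\frac{\tau d}2\sum_{n<t\le2n}\varphi_t\Big\},$$

where $\ell_t$ is computed under $\mu$.

The profile $\varphi$ varies by a factor less than two on $(n,2n]$. So on $A_n$, the regret under $\mu+d$ at time $2n$ is at least $\tau dn/8$, which exceeds $\sqrt n$ for large $n$. Markov's inequality gives $\mathbb P_{\mu+d}(A_n)=O(n^{-2\theta})$.

On $\mathcal H_{2n}$, the ratio $\mathrm d\mathbb P_\mu/\mathrm d\mathbb P_{\mu+d}$ has second moment $e^{2nd^2}\le n^\theta$ under $\mathbb P_{\mu+d}$. By Cauchy–Schwarz, $\mathbb P_\mu(A_n)=O(n^{-\theta/2})$.

Almost surely, then, $A_{2^i}$ fails for all large $i$. Each such block contributes at most $-c_1i$ to $\sum_t\varphi_t\ell_t$, where $c_1,c_2,c_3$ denote positive constants. Hence

$$\sum_{t\le T}\varphi_t\ell_t\le-c_2\log^2T$$

for all large powers of two $T$. By (1), for each such $T$ some arm satisfies $\sum_{t\le T}\varphi_tu_k(t)\le-c_3\log^2T$.

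Finally, $\sum_{t\le T}\varphi_t^2\sim\frac12\log^2T$. For a fixed small rational $b$, expression (5) for this arm is therefore at least $\frac12bc_3\log^2T$. Since $E_T$ is nondecreasing, the conclusion extends to all large $T$. ∎
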